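\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\AA{{\mathcal A}}
\def\FF{{\mathcal F}}
\def\GG{{\mathcal G}}
\def\KK{{\mathcal K}}
\def\OO{{\mathcal O}}
\def\PP{{\mathcal P}}
\def\TT{{\mathcal T}}
\def\WW{{\mathcal W}}
\def\AAb{\boldsymbol{\AA}}
\def\GGb{\boldsymbol{\GG}}
\def\Ab{\boldsymbol{A}}
\def\Rb{\boldsymbol{R}}
\def\ub{\boldsymbol{u}}
\def\one{\mathbf{1}}
\def\gmin{\gamma_{\min}}
\def\gmax{\gamma_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
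\numberwithin{equation}{section}

\begin{document}
\title[Sparsification of harmonically averaged operators]
{Sparsification of Harmonically Averaged Elliptic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean solution of a diffusion problem with a random coefficient solves a
deterministic, in general nonlocal, equation. We show that this equation can
be discretized by a sparse stiffness matrix in the ordinary basis of piecewise
constants. The dimension is at least two and the coefficient is symmetric and
uniformly elliptic, or satisfies a moment bound on its ellipticity constants.
Its distribution is otherwise arbitrary. On a quasi-uniform mesh of width $H$,
which need not resolve the coefficient, an average of
$\OO(\eta^{-2}|\log H|^2)$ entries per row reproduces the exact coarse energy
with relative error $\eta$. The same matrix yields the mean solution with
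$L^2$-error $\OO(H)$, up to a factor $|\log H|^{1/2}$ in two dimensions. For
small $\eta\geq H^{1/4}$, the number of entries is optimal for the energy
estimate, including the logarithm. The proof rests on a scale-invariant trace
norm bound for the far field of the averaged operator and on a sparsification
procedure that controls the inverse matrix.
\end{abstract}
\maketitle

\section{Introduction}
Let $\AAb(\omega)=-\operatorname{div}(\Ab(\omega)\nabla\bullet)$ be an
elliptic operator with a random coefficient and let
$\ub(\omega):=\AAb(\omega)^{-1}f$ for a deterministic load $f$. The mean of
$\ub$ solves the effective equation
\[
 \AA\,\E[\ub]=f,\qquad\text{where}\qquad
 \AA:=\big(\E[\AAb^{-1}]\big)^{-1}.
\]
Feischl and Peterseim \cite{FP} proposed the harmonic average $\AA$ as a
notion of homogenized operator that is available for every distribution of
$\Ab$. They proved that its inverse is approximated in
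$\mathcal L(L^2,L^2)$ to accuracy $\delta$ by a matrix in the Haar basis with
$\delta^{-d}$ entries, up to logarithms. This leaves open what kind of
operator $\AA$ is, and whether the effective equation has a sparse
discretization as a differential equation does. The difficulty is that
averaging destroys the locality of $\AAb(\omega)$, and with it the exponential
decay on which numerical homogenization relies \cite{MP,Owhadi}.

The available descriptions of $\AA$ use probabilistic structure. For i.i.d.\
conductances of small contrast on $\Z^d$, it is a divergence-form operator
with a rapidly decaying convolution kernel \cite{Bourgain,KL}, and the
conjectured endpoint decay is obtained in \cite{BS26}. We refer to \cite{DLP}
for mixing coefficients in the continuum and to \cite{Duerinckx} for
non-perturbative results under decorrelation assumptions. Sparse deterministic
coarse models are constructed in \cite{GP,FGP,HMP}. Their error bounds contain
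a model error, which is shown to be small for stationary coefficients whose
correlation length is much smaller than the mesh width $H$.

The purpose of this paper is to show that sparse effective equations exist
without such assumptions and without a model error. Let $\Pi$ be the
$L^2$-projection onto piecewise constants on a quasi-uniform mesh with
$N\simeq H^{-d}$ elements. For piecewise constant loads, the element averages
of $\E[\ub]$ solve a linear system with the matrix
$S:=(\Pi\AA^{-1}\Pi)^{-1}$, which is dense in general. For $0<\eta\leq1/2$ we
construct a symmetric matrix $S^\eta$, in the basis of indicator functions of
the elements, such that
\begin{equation}\label{e:intro1}
 \nnz(S^\eta)\lesssim\eta^{-2}N|\log H|^2,\qquad
 (1-\eta)S\leq S^\eta\leq(1+\eta)S,
\end{equation}
and, for $d\geq3$,
\begin{equation}\label{e:intro2}
 \|\AA^{-1}-(S^\eta)^{-1}\Pi\|_{L^2(D)\to L^2(D)}\lesssim H
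\end{equation}
(see Theorem~\ref{t:main}). For $d=2$, the bound \eqref{e:intro2} holds with
$\OO(N|\log H|^3)$ entries. The order $H$ is the best that piecewise constants
allow. It does not follow from \eqref{e:intro1}, which alone gives an error of
order $H+\eta$. The number of entries in \eqref{e:intro1} is optimal for small
$\eta\geq H^{1/4}$, and the factor $|\log H|^2$ is caused by averaging, since
it is not needed for deterministic coefficients. Moreover, there is a
distribution for which every stable and convergent scheme of this kind couples
elements at a distance of order one (see Section~\ref{s:lower}).
\medskip

The first part of the proof identifies a form of locality that survives both
averaging and inversion. For each realization, the interaction of a ball with
the exterior of the doubled ball has bounded trace norm. This follows from the
argument of Bebendorf and Hackbusch \cite{BH} and passes to the expectation by
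convexity (see Section~\ref{s:far}). We then show that the property is
preserved by inversion (see Section~\ref{s:inv}). The use of iterated
commutators for such a purpose is familiar from \cite{Jaffard,GK}, and
Schatten class bounds for commutators go back to \cite{JW}. As a result,
$\AA=-\operatorname{div}\KK\nabla$ for a bounded operator $\KK$ whose kernel
is $\OO(|x-y|^{-d})$ in mean square. The coarse matrix $S$ inherits this
structure and is therefore a signed sum of squares of four-point functionals
with only logarithmic cancellation (see Section~\ref{s:stiff}).

The second part removes most of these squares (see Section~\ref{s:sparse}). We
use the barrier method of Batson, Spielman and Srivastava \cite{BSS} in the
weighted form of Cohen, Nelson and Woodruff \cite{CNW}. The barriers are
placed around the inverse matrix, and the two possible updates in each step
leave the inverse unchanged on average. The latter idea appears, for graph
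Laplacians, in the work of Li and Schild \cite{LS}. The two parts are combined
in Section~\ref{s:main}.
\medskip

We now fix the setting. Let $D\subset\R^d$, $d\geq2$, be a bounded Lipschitz
polytope and $V:=H^1_0(D)$ with the norm $\|\nabla\bullet\|_{L^2(D)}$. The
coefficient $\Ab\colon\Omega\times D\to\R^{d\times d}_{\rm sym}$ is jointly
measurable, and its eigenvalues lie between two random variables
$0<\gmin(\omega)\leq\gmax(\omega)<\infty$. We set
$\lambda:=\E[\gmax^{-1}]>0$ and assume
\begin{equation}\label{e:moment}
 \Lambda:=\E\big[\gmin^{-1}(\gmax/\gmin)^{d/2}\big]<\infty.
\end{equation}
This covers all uniformly elliptic random coefficients. By Fernique's theorem,
it also covers the exponential of a Gaussian field with realizations in
$C(\overline D)$. The operator $\AAb(\omega)\colon V\to V^*$ is given by
$\langle\AAb(\omega)u,v\rangle=(\Ab(\omega)\nabla u,\nabla v)$, and
expectations of operators are taken in the weak sense. We have
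\begin{equation}\label{e:equiv}
 \lambda\|f\|_{V^*}^2\leq\langle f,\AA^{-1}f\rangle\leq\Lambda\|f\|_{V^*}^2
 \qquad\text{for all }f\in V^*,
\end{equation}
so that $\AA\colon V\to V^*$ is well defined.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ and Euclidean inner
products and norms, and $\|\cdot\|$ also for the induced operator norms. The
Schatten norm $\|X\|_q$ is the $\ell^q$-norm of the singular values of $X$; see
\cite{Simon} for its basic properties, including H\"older's inequality.
Inequalities between symmetric operators refer to quadratic forms. Unless
stated otherwise, constants depend only on $D$, $\lambda$, $\Lambda$ and the
regularity of the mesh.

\section{Trace class far fields}\label{s:far}
Let $\mu$ be a Borel measure on $\R^d$, and let $X$ be a bounded self-adjoint
operator on a space $L^2(\mu)$ of scalar or vector-valued functions. We will
use the Lebesgue measure on $D$ and the counting measure on a finite set.
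Multiplication by the indicator function of $U$ is denoted by $\one_U$. Define
\[
 \nu(X):=\|X\|+\sup_{x\in\R^d,\;r>0}
 \big\|\one_{B_r(x)}X\one_{\R^d\setminus B_{2r}(x)}\big\|_1 .
\]
Covering $U$ by balls of radius $\dist(U,U')/2$ with centers in $U$ shows that
\begin{equation}\label{e:cover}
 \|\one_UX\one_{U'}\|_1\leq
 C(d)\Big(1+\frac{\diam U}{\dist(U,U')}\Big)^d\nu(X).
\end{equation}
We apply this notion to the operators
\[
 \GGb(\omega):=\nabla\AAb(\omega)^{-1}\nabla^*,\qquad
 \GG:=\E[\GGb]=\nabla\AA^{-1}\nabla^*
\]
on $L^2(D)^d$. If $\PP$ is the orthogonal projection onto $\nabla V$, then
\eqref{e:equiv} reads
\begin{equation}\label{e:gap}
 \lambda\PP\leq\GG\leq\Lambda\PP .
\end{equation}

\begin{lemma}\label{l:far}
There holds $\nu(\GG)\leq C(d)\Lambda$.
\end{lemma}
\begin{proof}
Fix $\omega$ and a ball $B_r$. Put $\kappa:=\gmax/\gmin$ and $p:=d+1$. Let
$q\in L^2(D)^d$ vanish on $B_{2r}$ and extend
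$u:=\AAb(\omega)^{-1}\nabla^*q$ by zero to $\R^d$. Testing with $\chi^2u$ for a
cut-off function $\chi$ gives the Caccioppoli inequality
\[
 \|\nabla u\|_{L^2(B_\rho)}\leq\frac{2\sqrt\kappa}{\rho'-\rho}\,
 \|u\|_{L^2(B_{\rho'})},\qquad\rho<\rho'\leq2r .
\]
Let $\rho_i:=r+ir/(2p)$ and consider a Cartesian grid of width $r/n$ with
$n\geq2p\sqrt d$. Suppose that $u$ has mean zero on each grid cube contained in
$B_{2r}$. These are at most $(4n)^d$ linear conditions on $q$. Every cube that
meets $B_{\rho_{2i+1}}$ lies in $B_{\rho_{2i+2}}$. Hence the Poincar\'e
inequality on the cubes yields
\[
 \|\nabla u\|_{L^2(B_{\rho_{2i}})}
 \leq\frac{4p\sqrt\kappa}{r}\|u\|_{L^2(B_{\rho_{2i+1}})}
 \leq\frac{4p\sqrt\kappa}{n}\|\nabla u\|_{L^2(B_{\rho_{2i+2}})}
\]
for $i=0,\ldots,p-1$, and thus
$\|\nabla u\|_{L^2(B_r)}\leq(4p\sqrt\kappa/n)^p\gmin^{-1}\|q\|$. By the min-max
principle, the singular values of
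$\one_{B_r}\GGb(\omega)\one_{\R^d\setminus B_{2r}}$ satisfy
\[
 s_j\leq C(d)\gmin^{-1}\min\big\{1,(\kappa^{d/2}/j)^{1+1/d}\big\}.
\]
Their sum is at most $C(d)\gmin^{-1}\kappa^{d/2}$. The trace norm of an
operator $Y$ is the supremum of $\sum_i|(Ye_i,e_i')|$ over finite orthonormal
systems $(e_i)$, $(e_i')$. We may therefore take expectations, and
\eqref{e:moment} and \eqref{e:gap} give the assertion.
\end{proof}

\section{Inversion of the expected operator}\label{s:inv}
This section shows that a bound on $\nu$ passes from an operator to its
pseudo-inverse. We use the usual splitting into near field and admissible
blocks. Two half-open dyadic cubes $Q,Q'$ of side $2^{-j}$ are neighbors if
their closures intersect. Let $X_j$ be the sum of $\one_QX\one_{Q'}$ over all
such pairs of neighbors, including $Q=Q'$. Then
\begin{equation}\label{e:whitney}
 X_{j-1}-X_j=\sum_{(Q,Q')\in\WW_j}\one_QX\one_{Q'},
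\end{equation}
where $\WW_j$ consists of the pairs of cubes of side $2^{-j}$ that are not
neighbors but whose parents are. By \eqref{e:cover}, each block in
\eqref{e:whitney} has trace norm at most $C(d)\nu(X)$. In both $X_j$ and
\eqref{e:whitney}, the translation that takes $Q$ to $Q'$ has at most $7^d$
values, and the blocks with a given translation form an orthogonal direct sum.

\begin{lemma}\label{l:comm}
Let $\chi\colon\R^d\to[0,1]$ have Lipschitz constant $1/r$ and vanish outside
a ball of radius $2r$. Write $\partial Y:=\chi Y-Y\chi$ and $p:=d+1$. Then
\[
 \|\partial^kX\|_{p/k}\leq C(d)\nu(X)\qquad\text{for }k=1,\ldots,p.
\]
\end{lemma}
\begin{proof}
The quantity $\nu$ is invariant under dilations of the underlying space, so we
may assume $r=1$. All constants depend only on $d$. For every $J\geq1$,
\[
 X=(X-X_0)+\sum_{j=1}^J(X_{j-1}-X_j)+X_J .
\]
Only boundedly many unit cubes meet $\supp\chi$, so \eqref{e:cover} gives
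$\|\chi(X-X_0)\|_1\lesssim\nu(X)$. The same holds for the adjoint. Hence
$\|\partial^k(X-X_0)\|_1\lesssim\nu(X)$.

The operation $\partial$ does not change if a constant is subtracted from
$\chi$. On a block of $X_j$ or of \eqref{e:whitney}, it therefore multiplies
the operator norm and the trace norm by at most $C2^{-j}$. In particular,
$\|\partial^kX_J\|\lesssim2^{-Jk}\|X\|\to0$ as $J\to\infty$. Moreover,
$\partial$ annihilates all but $C2^{jd}$ blocks of \eqref{e:whitney}. The
direct sum structure yields
\[
 \|\partial^k(X_{j-1}-X_j)\|_{p/k}\lesssim2^{jdk/p}\,2^{-jk}\,\nu(X)
 =2^{-jk/p}\nu(X),
\]
which is summable in $j$.
\end{proof}

\begin{lemma}\label{l:wiener}
Let $\nu(X)\leq b$ and let the spectrum of $X$ lie in $\{0\}\cup[a,b]$ with
$0<a\leq b$. Then the pseudo-inverse satisfies $\nu(X^+)\leq C(d,a,b)$.
\end{lemma}
\begin{proof}
Clearly, $\|X^+\|\leq1/a$. After complexification,
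\[
 X^+=\frac1{2\pi\mathrm i}\oint z^{-1}Y_z\,dz,\qquad Y_z:=(z-X)^{-1},
\]
where the contour is the circle with diameter $[a/2,b+a/2]$. On this circle,
$|z|^{-1}$ and $\|Y_z\|$ are at most $2/a$. Given a ball $B_r$, choose $\chi$
as in Lemma~\ref{l:comm} with $\chi=1$ on $B_r$ and $\chi=0$ outside $B_{2r}$.
Since $\partial$ obeys the product rule and
$\partial Y_z=Y_z(\partial X)Y_z$, the operator $\partial^pY_z$ is a sum of
$C(d)$ terms
\[
 Y_z(\partial^{k_1}X)Y_z\cdots Y_z(\partial^{k_s}X)Y_z,
 \qquad k_i\geq1,\quad k_1+\cdots+k_s=p .
\]
We have $\sum_ik_i/p=1$. H\"older's inequality and Lemma~\ref{l:comm} thus
bound the trace norm of each term, and $\|\partial^pX^+\|_1\leq C(d,a,b)$. The
assertion follows from the identity
\[
 \one_{B_r}(\partial^pX^+)\one_{\R^d\setminus B_{2r}}
 =\one_{B_r}X^+\one_{\R^d\setminus B_{2r}}.\qedhere
\]
\end{proof}

We can now describe the harmonically averaged operator.

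\begin{theorem}\label{t:kernel}
Under assumption \eqref{e:moment}, the operator $\KK:=\GG^+$ satisfies
\[
 \langle\AA u,v\rangle=(\KK\nabla u,\nabla v)\quad\text{for all }u,v\in V,
 \qquad\nu(\KK)\leq C(d,\lambda,\Lambda).
\]
Away from the diagonal, $\KK$ is given by a matrix-valued kernel $k$, and
\begin{equation}\label{e:kernel}
 \int_{D\cap B_r}\int_{D\setminus B_{2r}}|k(x,y)|^2\,dy\,dx
 \leq C(d,\lambda,\Lambda)
\end{equation}
for all concentric balls $B_r\subset B_{2r}$.
\end{theorem}
\begin{proof}
Given $u\in V$, let $q\in\nabla V$ solve $\nabla^*q=\AA u$. Then
$\GG q=\nabla u$ and, hence, $\KK\nabla u=q$. This is the first identity. The
bound on $\nu(\KK)$ follows from \eqref{e:gap} and Lemmas~\ref{l:far}
and~\ref{l:wiener}. Finally, the trace norm dominates the Hilbert--Schmidt
norm, which is the $L^2$-norm of the kernel.
\end{proof}

Thus the root mean square of $k$ over a pair of balls of radius $r$ at distance
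$r$ is $\OO(r^{-d})$. For stationary coefficients, the trace norm gives a
pointwise bound. The preceding proofs apply to $D=\R^d$ if $\nabla V$ is read as
the $L^2$-closure of $\nabla C_c^\infty(\R^d)$ and the potential $u$ in
Lemma~\ref{l:far} is normalized to have mean zero on $B_r$. The following
statement is a counterpart for $\AA$ of the annealed Green's function bounds
of \cite{DD}.

\begin{corollary}
Let $D=\R^d$, assume \eqref{e:moment}, and let the law of $\Ab$ be invariant
under all translations. Then $k(x,y)=k(x-y)$ and
$|k(z)|\leq C(d,\lambda,\Lambda)|z|^{-d}$ for almost all $z$.
\end{corollary}
\begin{proof}
The operator $\KK$ commutes with translations, which gives the form of $k$. Let
$\varphi$ be continuous with compact support in $\{|z|>3r\}$, and let $Y$ be
the operator with kernel $Y(y,x):=\varphi(x-y)\one_{B_r(0)}(x)$. Then
$\|Y\|\leq\|\varphi\|_{L^1}$ and, for each component,
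\[
 |B_r|\,\Big|\int k_{ij}\varphi\,dz\Big|
 =\big|\tr\big(\one_{B_r(0)}\KK_{ij}\one_{\R^d\setminus B_{2r}(0)}Y\big)\big|
 \leq\nu(\KK)\|\varphi\|_{L^1}.
\]
Hence $|k_{ij}|\leq\nu(\KK)/|B_r|$ almost everywhere on $\{|z|>3r\}$.
\end{proof}

\section{Effective stiffness matrices}\label{s:stiff}
We return to bounded $D$. Let $\TT_H$ be a conforming and shape-regular mesh of
$N$ simplices or cubes, all with diameter comparable to $H\leq1/2$. No relation
between $H$ and the scales of $\Ab$ is required. Operators on $P^0(\TT_H)$ are
identified with their matrices in the basis of $L^2$-normalized indicator
functions. We define
\[
 R:=\Pi\AA^{-1}|_{P^0(\TT_H)},\qquad S:=R^{-1}.
\]
The Poincar\'e inequality and \eqref{e:equiv} give
$\|(1-\Pi)\AA^{-1}\|\lesssim H$ on $L^2(D)$. By symmetry,
\begin{equation}\label{e:proj}
 \|\AA^{-1}-R\Pi\|_{L^2(D)\to L^2(D)}\lesssim H .
\end{equation}

Let $\FF$ be the set of all faces, identified with their barycenters. The
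discrete gradient $\nabla_H\colon P^0(\TT_H)\to\R^\FF$ is
$(\nabla_Hv)_F:=H^{d/2-1}[v]_F$, where $[v]_F$ is the jump of the zero extension
of $v$ across $F$ in some fixed orientation. We recall two standard facts.
First, if $D_F$ is the union of the elements adjacent to $F$, the
Poincar\'e--Friedrichs inequality gives
\begin{equation}\label{e:local}
 |(\nabla_H\Pi u)_F|\lesssim\|\nabla u\|_{L^2(D_F)}
 \qquad\text{for all }u\in V.
\end{equation}
Second, there is a linear map $E\colon P^0(\TT_H)\to V$ such that
\begin{equation}\label{e:lift}
 \Pi Ev=v,\qquad\|\nabla Ev\|_{L^2(T)}^2\lesssim
 \sum_{F\cap\overline T\neq\emptyset}|(\nabla_Hv)_F|^2
 \quad\text{for all }T\in\TT_H .
\end{equation}
To obtain $Ev$, one averages $v$ at the interior vertices, takes zero at the
boundary vertices (see \cite{KP}), and restores the element means by bubble
functions. By \eqref{e:local} and \eqref{e:lift}, we have
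$\|f\|_{V^*}\simeq\sup_v(f,v)/\|\nabla_Hv\|$ for $f\in P^0(\TT_H)$. With
\eqref{e:equiv}, this shows
\begin{equation}\label{e:stable}
 (Sv,v)\simeq\|\nabla_Hv\|^2\qquad\text{for all }v\in P^0(\TT_H).
\end{equation}

For a matrix $K$, let $|K|$ be the matrix of the absolute values of its
entries. The last bound in the next lemma resembles the localization of
electrical flows on a single graph \cite{SRS}.

\begin{lemma}\label{l:K}
The matrix $K:=(\nabla_HR\nabla_H^*)^+\in\R^{\FF\times\FF}$ satisfies
\[
 S=\nabla_H^*K\nabla_H,\qquad\nu(K)\lesssim1,\qquad
 \big\|\,|K|\,\big\|\lesssim|\log H| .
\]
\end{lemma}
\begin{proof}
Since $\nabla_H$ is injective, the identity follows as in
Theorem~\ref{t:kernel}. By \eqref{e:local} and the Riesz representation
theorem, there are fields $\tau_F$ supported in $D_F$ with
$\|\tau_F\|\lesssim1$ and $(\nabla_H\Pi u)_F=(\tau_F,\nabla u)$ for all
$u\in V$. The operator $Jq:=((\tau_F,q))_{F\in\FF}$ is bounded uniformly in
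$H$, and
\[
 \nabla_HR\nabla_H^*=J\GG J^* .
\]
The operators $J$ and $J^*$ enlarge supports by $\OO(H)$. For $r\geq CH$, the
far field blocks of $J\GG J^*$ are therefore bounded in trace norm by
\eqref{e:cover} and Lemma~\ref{l:far}. For $r<CH$, they have bounded rank and
bounded norm. Hence $\nu(J\GG J^*)\lesssim1$. By \eqref{e:stable}, the nonzero
eigenvalues of $J\GG J^*$ are bounded from below. Lemma~\ref{l:wiener} gives
$\nu(K)\lesssim1$.

Now split $K$ by \eqref{e:whitney}, from a level with $2^{-j}\simeq\diam D$ on
which $K_j=K$ to a level with $2^{-j}\simeq H$. Each admissible block $Y$
satisfies $\|\,|Y|\,\|\leq\|Y\|_2\leq\|Y\|_1\lesssim1$. By the direct sum
structure, each of the $\OO(|\log H|)$ levels contributes $\OO(1)$ to
$\|\,|K|\,\|$. The remaining near field has bounded entries, and boundedly many
of them in each row and column.
\end{proof}

\begin{lemma}\label{l:squares}
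Let $S=\nabla_H^*K\nabla_H$ with a symmetric matrix $K$ such that
$\|\,|K|\,\|\leq\Gamma_0$. Then there are $\OO(N^2)$ signs
$\sigma_e\in\{\pm1\}$ and vectors $v_e\in\R^N$, each with at most four nonzero
entries, such that
\begin{equation}\label{e:squares}
 S=\sum_e\sigma_ev_ev_e^T,\qquad\sum_ev_ev_e^T\leq\Gamma S
\end{equation}
with $\Gamma\lesssim\Gamma_0$.
\end{lemma}
\begin{proof}
The Neumann series shows that $p:=(2\Gamma_0-|K|)^{-1}(1,\ldots,1)^T$ has
positive entries. It satisfies $|K|p\leq2\Gamma_0p$ componentwise. For
$x:=\nabla_Hv$, we write
\[
 (Sv,v)=\sum_{F,F'}\frac{K_{FF'}}{4p_Fp_{F'}}
 \Big((p_{F'}x_F+p_Fx_{F'})^2-(p_{F'}x_F-p_Fx_{F'})^2\Big).
\]
Each square involves at most four values of $v$, and this defines $\sigma_e$
and $v_e$. The sum of the same squares with all signs positive is
\[
 \sum_{F,F'}\frac{|K_{FF'}|}2
 \Big(\frac{p_{F'}}{p_F}x_F^2+\frac{p_F}{p_{F'}}x_{F'}^2\Big)
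 =\sum_F\frac{(|K|p)_F}{p_F}x_F^2\leq2\Gamma_0\|\nabla_Hv\|^2 .
\]
It remains to apply \eqref{e:stable}.
\end{proof}

\section{Sparsification with control of the inverse}\label{s:sparse}
This section concerns an arbitrary positive definite matrix of the form
\eqref{e:squares}. In each step, one term is either deleted or approximately
doubled. The factor is chosen so that the two alternatives change the inverse
by opposite amounts. The choice between them is made with the following variant
of the barrier estimates of \cite{BSS,CNW}.

\begin{lemma}\label{l:barrier}
Let $X,Q\in\R^{N\times N}$ be symmetric positive definite with
$\tr(QX^{-1})\leq\phi$. Let $0<\epsilon\leq1/(4\phi)$ and
$0\leq t\leq1+\epsilon\phi$, and let $z\in\R^N$ satisfy
\begin{equation}\label{e:good}
 z^TX^{-1}z\leq\epsilon\tr(QX^{-1}),\qquad
 z^TX^{-1}QX^{-1}z\leq\epsilon\tr\big((QX^{-1})^2\big).
\end{equation}
Then $X_+:=X+6\epsilon^2\phi\,Q+zz^T$ and $X_-:=X+6\epsilon^2\phi\,Q-tzz^T$ are
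positive definite, and
\[
 \tfrac12\tr(QX_+^{-1})+\tfrac12\tr(QX_-^{-1})\leq\tr(QX^{-1}).
\]
\end{lemma}
\begin{proof}
After a congruence with $Q^{-1/2}$, we may assume $Q=I$. Put
$\tau:=6\epsilon^2\phi$ and $Y:=(X+\tau I)^{-1}$. Since
$\tau\|X^{-1}\|\leq\tau\phi\leq1$, we have
\[
 \tr X^{-1}-\tr Y=\tau\tr(X^{-1}Y)\geq3\epsilon^2\phi\tr X^{-2}.
\]
The numbers $a:=z^TYz$ and $b:=z^TY^2z$ satisfy $a\leq\epsilon\phi\leq1/4$ and
$b\leq\epsilon\tr X^{-2}$. In particular, $ta\leq5/16$, so that $X_-$ is
positive definite. The Sherman--Morrison formula gives
\[
 \tfrac12\tr X_+^{-1}+\tfrac12\tr X_-^{-1}-\tr Y
 =\frac b2\cdot\frac{t-1+2ta}{(1-ta)(1+a)}
 \leq3\epsilon\phi\,b\leq3\epsilon^2\phi\tr X^{-2}.
\]
The two displayed estimates imply the assertion.
\end{proof}

\begin{lemma}\label{l:sparse}
Let $S\in\R^{N\times N}$ be positive definite and satisfy \eqref{e:squares}
with $m_0$ terms. Let $R:=S^{-1}$, $\varrho\geq\|R\|$,
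$\beta:=(\varrho\tr R/N)^{1/2}$ and $0<\eta\leq1/2$. Then there are weights
$w_e\geq0$, of which at most $C\Gamma^2\eta^{-2}N$ are nonzero, such that
$S_w:=\sum_ew_e\sigma_ev_ev_e^T$ is positive definite and
\begin{equation}\label{e:two}
 (1-\eta)R\leq S_w^{-1}\leq(1+\eta)R,\qquad\|S_w^{-1}-R\|\leq\eta\beta .
\end{equation}
The constant $C$ is absolute. The weights are found by a deterministic
procedure with a number of operations that is polynomial in $N$ and $m_0$.
\end{lemma}
\begin{proof}
Note that $\Gamma\geq1$ and $\beta\leq\varrho$. Put $c_0:=36\cdot154^2$ and
$m_*:=\lceil48c_0\Gamma^2\eta^{-2}N\rceil$. The procedure updates the weights
and a number $\theta\geq0$, starting from $w_e=1$ and $\theta=0$. It stops once
the number $m$ of nonzero weights is at most $m_*$.

\emph{The invariant.} Let $U_w:=\sum_ew_ev_ev_e^T$ and let $U$ be its initial
value. Define
\[
 \phi_1=\phi_2:=\frac{2N}\eta,\qquad
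 \phi_3=\phi_4:=\frac{2N\beta}{\eta\varrho},\qquad\phi_5:=N,\qquad
 \tau_i:=c_0\Gamma^2\phi_i\theta .
\]
With $Q_1=\cdots=Q_4:=R$ and $Q_5:=S$, we consider the matrices
\begin{align*}
 X_{1,2}&:=\tfrac12\eta R+\tau_1R\pm(S_w^{-1}-R),\\
 X_{3,4}&:=\tfrac12\eta\beta I+\tau_3R\pm(S_w^{-1}-R),\\
 X_5&:=S+\tau_5S+U-U_w
\end{align*}
and the potential
\[
 \Psi:=\sum_{i=1}^5\frac{\tr(Q_iX_i^{-1})}{\phi_i}
 +m_*\Big(\frac\theta2+\sum_{m_*<j\leq m}j^{-2}\Big).
\]
We maintain that $S_w$ is invertible, that all $X_i$ are positive definite, and
that $\Psi\leq6$. This holds at the start, where $\tr(Q_iX_i^{-1})=\phi_i$.

The invariant implies $\tr(Q_iX_i^{-1})\leq6\phi_i$ and $\theta\leq12/m_*$.
Hence $\tau_i\leq\phi_i\eta^2/(4N)$, so that $\tau_1\leq\eta/2$,
$\tau_3\varrho\leq\eta\beta/2$ and $\tau_5\leq1$. The positivity of
$X_1,\ldots,X_4$ now gives \eqref{e:two}. Together with the positivity of
$X_5$, we also obtain
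\begin{equation}\label{e:sums}
 U_w\leq3\Gamma S,\qquad S_w^{-1}U_wS_w^{-1}\leq7\Gamma R,\qquad
 \tr(S_w^{-1}U_w)\leq\tfrac92\Gamma N .
\end{equation}

\emph{Choice of a term.} Let $m>m_*$ and $\epsilon:=154\Gamma/m$. Since
$\phi_i\leq2N/\eta$, the definition of $m_*$ ensures $6\phi_i\epsilon\leq1/4$
for all $i$. For $w_e>0$, put
\[
 y_e:=w_e^{1/2}v_e,\qquad\hat z_e:=S_w^{-1}y_e,\qquad
 \ell_e:=y_e^TS_w^{-1}y_e .
\]
Consider the two quadratic forms in \eqref{e:good} for $(X_i,Q_i,\hat z_e)$,
$i\leq4$, and for $(X_5,Q_5,y_e)$, each divided by $7\Gamma$ times the
corresponding trace. Consider also $\ell_e/(\frac92\Gamma N)$. These are eleven
nonnegative numbers for each $e$. By \eqref{e:sums}, each of them has sum at
most one over $e$. Hence there is an $e$ with $w_e>0$ for which all eleven are
at most $11/m$. For this $e$, the inequalities \eqref{e:good} hold with
$\epsilon/2$ in place of $\epsilon$ in all five cases, and
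$\ell_e\leq\epsilon N/3\leq1/6$.

\emph{The update.} Let $t:=(1-2\sigma_e\ell_e)^{-1}$, so that
$0<t\leq1+3\ell_e\leq1+\epsilon N$. The two candidates for the new weight are
$(1+s)w_e$ with $s=-1$ and $s=t$. In both cases, $\theta$ is increased by
$m^{-2}$, which increases $\tau_i$ by $6\epsilon^2\cdot6\phi_i$. The new matrix
$S_w+s\sigma_ey_ey_e^T$ has the inverse
\[
 S_w^{-1}-\frac{s\sigma_e}{1+s\sigma_e\ell_e}\,\hat z_e\hat z_e^T
 =\begin{cases}
 S_w^{-1}+\sigma_ezz^T&\text{for }s=-1,\\
 S_w^{-1}-\sigma_ezz^T&\text{for }s=t,
 \end{cases}
\]
where $z:=(1-\sigma_e\ell_e)^{-1/2}\hat z_e$. Since
$(1-\sigma_e\ell_e)^{-1}\leq2$, the vector $z$ satisfies \eqref{e:good} for
$i\leq4$. We apply Lemma~\ref{l:barrier} with $\phi=6\phi_i$, using the vector
$z$ and the factor $1$ for $i\leq4$, and the vector $y_e$ and the factor $t$ for
$i=5$. It shows that both candidates keep all $X_i$ positive definite, and that
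the first sum in $\Psi$ does not increase on average over the two. The
remaining part of $\Psi$ changes by $-m_*/(2m^2)$ for $s=-1$ and by
$+m_*/(2m^2)$ for $s=t$. The candidate with the smaller value of $\Psi$
therefore preserves the invariant.

Each step increases $\theta$ by at least $m_0^{-2}$, while $\theta\leq12$. Thus
the procedure stops after at most $12m_0^2$ steps.
\end{proof}

\section{Sparse effective equations}\label{s:main}
The second bound in \eqref{e:two} involves the mean eigenvalue of $R$, which is
much smaller than the largest one. This is the reason why a fixed $\eta$ leads
to a convergent scheme. We write $L_H:=|\log H|^{1/2}$ for $d=2$ and $L_H:=1$
for $d\geq3$.

\begin{theorem}\label{t:main}
Let $d\geq2$, assume \eqref{e:moment}, and let $\TT_H$ be a mesh as in
Section~\ref{s:stiff}. For every $0<\eta\leq1/2$, there is a symmetric matrix
$S^\eta\in\R^{N\times N}$ with at most $C\eta^{-2}N|\log H|^2$ nonzero entries
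such that
\begin{equation}\label{e:energy}
 (1-\eta)S\leq S^\eta\leq(1+\eta)S
\end{equation}
and $\|(S^\eta)^{-1}-R\|\leq C\eta HL_H$. In particular,
\begin{equation}\label{e:L2}
 \|\AA^{-1}-(S^\eta)^{-1}\Pi\|_{L^2(D)\to L^2(D)}\leq CH(1+\eta L_H).
\end{equation}
The constant $C$ depends only on $D$, $\lambda$, $\Lambda$ and the regularity
of the mesh.
\end{theorem}
\begin{proof}[Constructive proof]
Lemmas~\ref{l:K} and~\ref{l:squares} provide a decomposition \eqref{e:squares}
with $\Gamma\lesssim|\log H|$. Apply Lemma~\ref{l:sparse} with $\eta/2$ in place
of $\eta$ and set $S^\eta:=S_w$. Each remaining term contributes at most $16$
entries, and the first bound in \eqref{e:two} implies \eqref{e:energy}.

By \eqref{e:equiv} and the min-max principle, the $j$th largest eigenvalue of
$R$ is at most $\Lambda$ times the reciprocal of the $j$th Dirichlet eigenvalue
of the Laplacian. Comparison with a cube that contains $D$ bounds it by
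$Cj^{-2/d}$. We may thus take $\varrho\simeq1$, and $N\simeq H^{-d}$ gives
\[
 \beta^2\lesssim\frac1N\sum_{j=1}^Nj^{-2/d}\lesssim H^2L_H^2 .
\]
The remaining assertions follow from \eqref{e:two} and \eqref{e:proj}.
\end{proof}

The choice $\eta\simeq1/L_H$ gives an $L^2$-error of order $H$ with
$\OO(N|\log H|^2)$ entries for $d\geq3$ and $\OO(N|\log H|^3)$ entries for
$d=2$. These are bounds on the total, and single rows may be longer. By
\eqref{e:stable} and \eqref{e:energy}, any uniform preconditioner for the
discrete Laplacian $\nabla_H^*\nabla_H$ is also one for $S^\eta$.

Given $R$ and the constants in the above bounds, the construction takes
polynomially many operations in $N$, in exact arithmetic with square roots. We
do not claim a nearly linear setup cost. The matrix $R$ can be replaced by a
sample mean of the matrices
$\Rb(\omega):=\Pi\AAb(\omega)^{-1}|_{P^0(\TT_H)}$.

\begin{corollary}
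Let $\gmin$ and $\gmax$ be deterministic and let $0<\epsilon<1$. Apply the
construction of Theorem~\ref{t:main} to the mean $R_M$ of
$M\geq CH^{-2}\log(2N/\epsilon)$ independent samples of $\Rb$. The resulting
matrix has $\OO(\eta^{-2}N|\log H|^2)$ entries and satisfies \eqref{e:L2} with
probability at least $1-\epsilon$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} holds for the empirical measure with the same constants.
The matrix Hoeffding inequality \cite[Theorem~1.3]{Tropp} gives
$\mathbb P(\|R_M-R\|\geq H)\leq2N\exp(-MH^2/(8b^2))$, where $b\lesssim1$ is a
uniform bound for $\|\Rb(\omega)-R\|$. Combine this with \eqref{e:proj}.
\end{proof}

For a single rough coefficient, localized orthogonal decompositions need
$\OO(|\log H|^d)$ entries per row \cite{MP,Owhadi}. For $d\geq3$, the present
construction reaches \eqref{e:intro2} with a bounded average number.

\begin{corollary}\label{c:det}
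If $\Ab=A$ is deterministic, Theorem~\ref{t:main} holds with at most
$C\eta^{-2}N$ nonzero entries.
\end{corollary}
\begin{proof}
It suffices to verify the hypothesis of Lemma~\ref{l:squares} with
$\Gamma_0\lesssim1$. By \eqref{e:lift}, we can write
$\nabla Ev=\sum_F(\nabla_Hv)_Fq_F$ with fields $q_F$ that are supported within
distance $CH$ of $F$ and satisfy $\|q_F\|\lesssim1$. Let $W:=\ker\Pi|_V$ and
define $w_F\in W$ by $(A\nabla w_F,\nabla w)=(Aq_F,\nabla w)$ for all $w\in W$.
The function $\AA^{-1}Sv$ has element means $v$ and is orthogonal to $W$ in the
energy product. It therefore equals $Ev-\sum_F(\nabla_Hv)_Fw_F$. This shows
$S=\nabla_H^*\widetilde K\nabla_H$ with the symmetric matrix
\[
 \widetilde K_{FF'}:=(A(q_F-\nabla w_F),q_{F'}).
\]
We recall the decay argument of \cite{MP}. For $s\geq CH$, multiply $w_F$ by a
cut-off function that vanishes within distance $s$ of $F$ and equals one beyond
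distance $s+H$. Restore the vanishing element means by bubbles. The result is a
test function in $W$ that vanishes on $\supp q_F$. Testing with it and using
the Poincar\'e inequality on the elements bounds the energy of $w_F$ outside a
transition layer of width $\OO(H)$ by a constant times its energy in the layer.
Iteration gives $|\widetilde K_{FF'}|\lesssim\exp(-c\dist(F,F')/H)$. Hence
$|\widetilde K|$ has bounded row and column sums.
\end{proof}

\begin{remark}\label{r:H}
The trace norm bound also gives a hierarchical approximation of $S$. Truncating
each admissible block of $K$ to rank $q$ causes an error $\OO(1/q)$ on each
level of \eqref{e:whitney}. With $q\simeq|\log H|/\eta$, one obtains
\eqref{e:energy} for a dense matrix that is described by
$\OO(\eta^{-1}N|\log H|^2)$ numbers.
\end{remark}

\section{Lower bounds}\label{s:lower}
In this section, $D=(0,1)^d$ with $d\geq2$, and $\TT_H$ is the Cartesian mesh of
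width $H=1/n$. Both examples have just two equally likely realizations. The
first shows that no sparse matrix achieves \eqref{e:energy} with fewer entries
than in Theorem~\ref{t:main}, up to a constant.

\begin{theorem}\label{t:count}
There are $c,\eta_0,H_0>0$, depending only on $d$, with the following property.
For every $H\leq H_0$, there is a random coefficient with eigenvalues in
$[1/5,5]$ such that, for $H^{1/4}\leq\eta\leq\eta_0$, every symmetric matrix
$S^\eta$ with \eqref{e:energy} has at least $c\eta^{-2}N|\log H|^2$ nonzero
entries.
\end{theorem}
\begin{proof}
We rescale $D$ to $(0,n)^d$, which multiplies $S$ by $H^2$. Let
$\Phi_\pm(s):=s\pm\frac14\sin(\pi s)$ and let $\Ab$ take the two values
\[
 A_\pm(x):=\diag\big(1/\Phi_\pm'(x_1),\Phi_\pm'(x_1),\ldots,\Phi_\pm'(x_1)\big).
\]

\emph{The symbol of $S$.} Extend $f\in P^0(\TT_H)$ and the solutions $u_\pm$ by
odd reflection in each variable to the torus $(\R/2n\Z)^d$. Let $f_j$ be the
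value on $j+(0,1)^d$ and $\hat f(\xi):=\sum_jf_je^{-\mathrm i\xi\cdot j}$. The
change of variables $x_1\mapsto\Phi_\pm(x_1)$ turns the energy of $A_\pm$ into
the Dirichlet integral. A Fourier expansion in the new variables gives
\[
 \int fu_\pm\,dx=(2n)^{-d}\sum_{0\neq k\in\frac\pi n\Z^d}
 \frac{\varsigma(k)}{|k|^2}\,
 \big|a(k_1)\hat f(k)\mp\mathrm i\,b(k_1)\hat f(k+\pi e_1)\big|^2,
\]
where $\varsigma(k):=\prod_{i\geq2}\big(\sin(k_i/2)/(k_i/2)\big)^2$ and the real
functions $a,b$ are defined by
\[
 a(t)+\mathrm i\,b(t):=\int_{-1/2}^{1/2}\cos(ts)\,
 e^{\mathrm it\cos(\pi s)/4}\,ds .
\]
The mixed terms cancel in the mean over the two signs. Hence $R$ is diagonal in
the discrete sine basis $\prod_i\sin(\xi_i(j_i+\frac12))$, where
$\xi\in\Xi:=\frac\pi n\{1,\ldots,n\}^d$, and its eigenvalues are
\[
 g(\xi)=\sum_{k\in\xi+2\pi\Z^d}\frac{a(k_1)^2\varsigma(k)}{|k|^2}
 +\sum_{k\in\xi+\pi e_1+2\pi\Z^d}\frac{b(k_1)^2\varsigma(k)}{|k|^2}.
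\]
The term $k=\xi$ shows that $g\gtrsim1$ on $(0,\pi]^d$, so that
$\|S\|\lesssim1$. For $\xi=\pi e_1+\zeta$ with small $\zeta$, the series converge
uniformly, and all terms are continuous except for the term $k=\zeta$ of the
second one. Since $b(t)=t/(2\pi)+\OO(t^3)$, there is $g_0>0$ such that
\[
 \frac1{g(\pi e_1+\zeta)}=h(\zeta)+o(1)\quad\text{as }\zeta\to0,\qquad
 h(\zeta):=\Big(g_0+\frac{\zeta_1^2}{4\pi^2|\zeta|^2}\Big)^{-1}.
\]

\emph{Test matrices.} The function $h$ is bounded and not constant. Its Fourier
transform is therefore not supported at the origin. Since $h$ is homogeneous of
degree zero and even in each variable, there is a real function
$\psi\in C_c^\infty(\{1<|x|<2\})$, even in each variable, with
$(2\pi)^{-d}\int\hat\psi h\,d\zeta=1$. For $n^{1/4}\leq\rho\leq n^{1/2}$, let
$M_\rho$ be the convolution with $(-1)^{j_1}\psi(j/\rho)$ on $(\Z/2n\Z)^d$,
restricted to odd functions. This is a symmetric $N\times N$ matrix that is
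diagonal in the sine basis. By Poisson summation, its eigenvalues are
\[
 \mu_\rho(\xi)=\rho^d\sum_{l\in\Z^d}\hat\psi\big(\rho(\xi-\pi e_1+2\pi l)\big).
\]
In the variable $\zeta=\rho(\xi-\pi e_1)$, sums over $\Xi$ are Riemann sums on
an orthant with mesh width $\pi\rho/n$. The rapid decay of $\hat\psi$ gives,
uniformly in $\rho$ as $n\to\infty$,
\[
 \|M_\rho\|_1=\sum_{\xi\in\Xi}|\mu_\rho(\xi)|\lesssim N,\qquad
 \frac1N\tr(SM_\rho)=\frac1N\sum_{\xi\in\Xi}\frac{\mu_\rho(\xi)}{g(\xi)}\to1 .
\]
Assumption \eqref{e:energy} implies $\|S^\eta-S\|\lesssim\eta$. For small
$\eta_0$ and $H_0$, we thus have $\tr(S^\eta M_\rho)\geq N/2$. Let $M$ be the sum
of the $M_\rho$ over all powers of two in the given range. Then
\begin{equation}\label{e:test}
 \tr(S^\eta M)\gtrsim N\log n .
\end{equation}

\emph{Counting entries.} The convolution kernels have disjoint supports, and
each entry of $M$ involves $2^d$ reflections. Hence $|M_{ij}|\lesssim1$. There
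are $\OO(Nn^{-1/2})$ rows that belong to elements within distance $2n^{1/2}$ of
the boundary. In all other rows, $M_{ij}\neq0$ implies $|i-j|\geq n^{1/4}$. In
the present scaling, $S_{ij}$ is a signed sum of the entries $K_{FF'}$ over the
faces of the elements $i$ and $j$. Cover the domain by $\OO(Nn^{-d/4})$ balls of
radius $n^{1/4}/8$ and use $\nu(K)\lesssim1$ on each of them. Using also
$\|S\|\lesssim1$ for the rows near the boundary, we obtain
\[
 \sum_{i,j}S_{ij}^2M_{ij}^2\lesssim Nn^{-1/2}+Nn^{-d/4}\lesssim N\eta^2 .
\]
Since $\|S^\eta-S\|_2^2\lesssim N\eta^2$, the same bound holds with $S^\eta$ in
place of $S$. The Cauchy--Schwarz inequality yields
$\tr(S^\eta M)\lesssim\eta\,(N\nnz(S^\eta))^{1/2}$. Comparison with
\eqref{e:test} proves the assertion.
\end{proof}

The second example shows that the sparsity pattern cannot be confined to a
shrinking neighborhood of the diagonal, even if one only asks for stability and
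convergence in $L^2$.

\begin{theorem}\label{t:range}
Let $\Ab$ take the values $I$ and $\diag(2,1,\ldots,1)$ with probability $1/2$
each. For every $\Theta\geq1$, there are $r,c>0$ with the following property.
Let $\sqrt dH\leq r$, and let $\widetilde S$ be a symmetric matrix with
$\Theta^{-1}S\leq\widetilde S\leq\Theta S$ that couples only elements whose
barycenters have distance at most $r$. Then
\[
 \delta:=\|\AA^{-1}-\widetilde S^{-1}\Pi\|_{L^2(D)\to L^2(D)}\geq c .
\]
\end{theorem}
\begin{proof}
With $\AA_0:=-\Delta$ and $\AA_1:=-\Delta-\partial_1^2$, we have
\[
 \AA=2\AA_0-2\AA_0(\AA_0+\AA_1)^{-1}\AA_0 .
\]
In the interior of $D$, the Green's function of $\AA_0+\AA_1$ is the fundamental
solution $\Phi(x-y)$ plus a smooth function. Away from the diagonal, the kernel
of $\AA$ is therefore $-2(\Delta^2\Phi)(x-y)$ plus a function that is smooth
across the diagonal. The function $\Delta^2\Phi$ is homogeneous of degree $-d-2$
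on $\R^d\setminus\{0\}$. It does not vanish identically there, because
$|\xi|^4/(2|\xi|^2+\xi_1^2)$ is not a polynomial. Hence there are
$u,v\in C_c^\infty(D)$ with $\rho:=\dist(\supp u,\supp v)>0$ and $(f,v)\neq0$ for
$f:=\AA u$. Here $f\in L^2(D)$ by $H^2$-regularity on the cube. From now on,
constants may depend on $u$, $v$ and $\Theta$.

The function $\tilde u:=\widetilde S^{-1}\Pi f$ satisfies
$\|\nabla_H\tilde u\|\lesssim1$ and
$\|\tilde u\|_{L^2(D\setminus\supp u)}\lesssim\delta$. Let $r\leq\rho/20$ and let
$d_T$ be the distance of the barycenter of $T$ from $\supp v$. The layers
$\{T:|d_T-s|\leq4r\}$ with $s\in\{10r,20r,\ldots\}$ and $s\leq\rho/2$ are
disjoint and do not meet $\supp u$. We choose one on which the squared norm of
$\nabla_H\tilde u$ is $\OO(r)$.

Define $\chi,\zeta\in P^0(\TT_H)$ as piecewise linear functions of $d_T$. Let
$\chi=1$ for $d_T\leq s$ and $\chi=0$ for $d_T\geq s+r$. Let $\zeta=1$ for
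$|d_T-s|\leq2r$ and $\zeta=0$ for $|d_T-s|\geq3r$. Since $\widetilde S$ has range
$r$,
\[
 (\widetilde S\chi\tilde u,\chi\tilde u)
 =(f,\chi\tilde u)-\big(\widetilde S\zeta(1-\chi)\tilde u,\zeta\chi\tilde u\big)
 \lesssim\delta+r+\delta^2r^{-2},
\]
where we used \eqref{e:stable} and the product rule for jumps on the layer. The
range of $\widetilde S$ also gives
$(f,\Pi v)=(\widetilde S\chi\tilde u,\Pi v)$. By the Cauchy--Schwarz inequality
and \eqref{e:local},
\[
 |(f,\Pi v)|^2\lesssim\delta+r+\delta^2r^{-2}.
\]
Since $|(f,\Pi v)-(f,v)|\lesssim H\leq r$, a sufficiently small fixed $r$ forces
$\delta\geq c$.
\end{proof}

The singularity $|x-y|^{-d-2}$ in this example corresponds to the order
$|x-y|^{-d}$ in Theorem~\ref{t:kernel}. Two questions remain open. We do not know
whether the logarithms can be removed for all distributions when only stability
and \eqref{e:intro2} are required, nor whether $S^\eta$ can be assembled from a
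compressed representation of $R$ in nearly linear time.

\end{document}
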